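# Multiple testing with discrete data: the worst-case false discovery rate of the adaptive Benjamini-Hochberg-Heyse procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Benjamini-Hochberg-Heyse (BHH) procedure of Chen, Doerge and Heyse runs Heyse's procedure for discrete p-values at level $\alpha/\hat\pi_0$, where $\hat\pi_0$ estimates the proportion of true null hypotheses. We determine how far it can be from controlling the false discovery rate (FDR) when the tests are independent and the default tuning is used. For binomial tests with fixed total counts, its FDR can approach $(1+\alpha)/2$ even though $\hat\pi_0$ is consistent. For $\alpha\le 1/6$ and many rejections, this is sharp to within $\alpha/2$. Our main result concerns binomial tests on independent Poisson counts, whose totals are random. There the supremum of the FDR, over all numbers of hypotheses and all Poisson means, is $\alpha^{\kappa+o(1)}$ as $\alpha\to0$. The exponent $\kappa=0.6003\ldots$ is determined by an explicit recursion. It is the same for one-sided and two-sided tests, and for a class of Storey-type estimators.

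## 1 Introduction

Exact tests on count data have discrete null distributions that vary from one hypothesis to another. For such tests, the Benjamini-Hochberg (BH) procedure of Benjamini and Hochberg (1995) is conservative for two reasons. Some null hypotheses are false, and many tests cannot attain small p-values. The first loss is reduced by estimating the proportion $\pi_0$ of true null hypotheses, as in Storey et al. (2004). The second is reduced by the BHH procedure of Heyse (2011), which works with the sum of the null distribution functions.

Chen et al. (2018) combined the two corrections. They proposed an estimator $\hat\pi_0^G$ for discrete p-values and ran the BHH procedure at level $\alpha/\hat\pi_0^G$. In their simulations with independent counts, this adaptive BHH procedure controlled the FDR and was the most powerful of the procedures compared. They left a theoretical justification open.

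Subsequent work has clarified each correction separately.

(i) Heller and Gur (2011) and Döhler (2016) found small violations of FDR control by the BHH procedure, and Döhler et al. (2018) gave valid modifications of it. The form used by Heller and Gur is the BH procedure applied to compound p-values. For independent compound p-values, Barber and Samworth (2025) bounded the FDR by $1.93\alpha$ and gave an example with FDR at least $7\alpha/6$.

(ii) For the adaptive BH procedure, Biswas (2020) found an error in the proof of Chen et al. (2018). Meah and Döhler (2023) proved FDR control under independence for a large class of discrete estimators.

A further related result is that of Emery et al. (2019), who showed that Storey's procedure can fail on p-values computed from a pooled null sample. In their example the p-values are not individually valid and $\pi_0$ is underestimated.

In this article we show that the combination of the two corrections can inflate the FDR by an unbounded factor, with independent exact p-values. For binomial tests with fixed totals, the FDR can approach $(1+\alpha)/2$, even when the true $\pi_0$ is plugged in. That example relies on choosing the totals, so we then consider independent Poisson counts, one of the two sampling models simulated by Chen et al. (2018). We prove that the worst-case FDR in this model is $\alpha^{\kappa+o(1)}$ as $\alpha\to0$, with $\kappa=0.6003\ldots$. The lower bound comes from a chain of groups of signals, each of which conceals the preceding one. The matching upper bound is uniform in the number of hypotheses. To our knowledge, neither unbounded inflation nor a worst-case upper bound has been established before for this procedure.

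Section 2 gives the setting and treats fixed null distributions. Section 3 treats Poisson counts, and Section 4 gives an example at $\alpha=0.05$. Section 5 is a discussion. The theorems are proved in the appendices.

## 2 The adaptive BHH procedure with fixed null distributions

Let $P_1,\ldots,P_m$ be the p-values, $I_0$ the index set of the true null hypotheses, $m_0=|I_0|$ and $\pi_0=m_0/m$. We assume the following.

- **A0)** $P_i$ takes values in a known finite set $S_i\subset(0,1]$ containing $1$. Put $F_i(t)=\max\{s\in S_i\cup\{0\}:s\le t\}$. If $i\in I_0$, then $F_i$ is the distribution function of $P_i$.
- **A1)** The p-values are independent.

Write
$$
Q(t)=\sum_{i=1}^mF_i(t),\qquad Q_0(t)=\sum_{i\in I_0}F_i(t),
$$
$$
R(t)=\#\{i:P_i\le t\},\qquad V(t)=\#\{i\in I_0:P_i\le t\},\qquad U(t)=m-R(t).
$$

The BHH procedure at level $a$ rejects the hypotheses with the $\eta$ smallest p-values $P_{(1)}\le\cdots\le P_{(\eta)}$. We use only two properties of $\eta$:

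- **B1)** If $\eta\ge1$, then $Q(P_{(\eta)})\le a\eta$.
- **B2)** If $1\le k<m$ and $Q(P_{(k)})\le ak$, then $\eta\ge k$.

Appendix B checks them for the formulation of Chen et al. (2018) and for the other formulations cited above. The adaptive BHH procedure uses the level $\hat a=\alpha/\hat\pi_0$. Its false discovery proportion (FDP) is the number of rejected true null hypotheses divided by $\max(\eta,1)$, and its FDR is $\mathbb E(\mathrm{FDP})$.

### 2.1 Estimators and tests

We take $\hat\pi_0^G$ as defined in the arXiv version of Chen et al. (2018). It is the average of $\min\{1,\beta(\tau)\}$ over finitely many guiding values $\tau$, where
$$
m\beta(\tau)=\frac1{1-\tau}+\sum_{i=1}^m\frac{\mathbf 1_{\{P_i>\tau\}}}{1-F_i(\tau)}.
$$
We always use their default guiding values. These lie in $[1/4,1/2]$, and they reduce to the single value $1/2$ when some $S_i$ has minimum $1/2$. Since $F_i(\tau)\le\tau$, the estimator satisfies
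$$
\min\{m,\,1+U(1/2)\}\;\le\; m\hat\pi_0\;\le\;2\{1+U(1/4)\}. \tag{1}
$$
Storey's estimator with $\lambda=1/2$ also satisfies (1), with or without truncation at $1$. So does its rescaled version in Meah and Döhler (2023).

Our examples use the binomial test. For counts $(X,Y)$ with total $N=X+Y$, the null hypothesis is that $X$ given $N$ is $\mathsf{Bin}(N,1/2)$. Let $B_n$ be the distribution function of $\mathsf{Bin}(n,1/2)$. The one-sided p-value is $B_N(X)$, and the two-sided p-value is $\min\{1,2B_N(\min(X,Y))\}$. Put $\nu=1$ in the first case and $\nu=2$ in the second. Given $N=n$, assumption A0) holds with a null distribution function $F^{(n)}$ whose smallest support point is $\min\{1,\nu2^{-n}\}$.

### 2.2 Worst-case false discovery proportion

The adaptive procedure treats $\hat\pi_0Q(t)$ as a bound on $Q_0(t)$. However, a false null hypothesis with a small total contributes nothing to $Q(t)$ at small $t$, while it can still lower $\hat\pi_0$. Such a hypothesis is discounted twice. The following theorem measures the effect.

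**Theorem 1.**

1. *Let $\alpha\in(0,1)$, $2\alpha/(1+\alpha)<\pi<1$ and $\zeta>0$. For either sidedness, there is a sequence of configurations of independent binomial tests with fixed totals and $m\to\infty$ such that:*
   - *$\pi_0$ converges to a number within $\zeta$ of $\pi$, and $\hat\pi_0^G-\pi_0\to0$ in probability;*
   - *with probability tending to one, the adaptive BHH procedure based on $\hat\pi_0^G$ rejects at least a fixed positive fraction of the hypotheses and has $\mathrm{FDP}>\alpha/\pi-\zeta$.*

   *The second conclusion also holds with the true $\pi_0$ in place of $\hat\pi_0^G$. In particular, the supremum of the FDR is at least $(1+\alpha)/2$.*

2. *For each $\zeta>0$ there are $c,C>0$, depending only on $\zeta$, such that under A0), A1) and (1), for all $\alpha\le1/6$ and $k\ge1$,*
$$
\mathbb P\left(\mathrm{FDP}>\tfrac12+\alpha+\zeta,\ \eta\ge k\right)\le Ce^{-ck}.
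$$

Thus no reduction of the nominal level that is independent of the configuration can guarantee an FDR below $1/2$ conditionally on the totals. Part 2 concerns outcomes with many rejections, and is not a bound on the FDR itself.

## 3 The adaptive BHH procedure with Poisson counts

Let $X_i\sim\mathsf{Poisson}(\theta_{i1})$ and $Y_i\sim\mathsf{Poisson}(\theta_{i2})$, $1\le i\le m$, be mutually independent, and let $N_i=X_i+Y_i$. The $i$th null hypothesis is $\theta_{i1}=\theta_{i2}$, and it is tested by the binomial test. All tests have the same sidedness. For one-sided tests we assume $\theta_{i1}\le\theta_{i2}$. Given the totals, A0) and A1) hold with $F_i=F^{(N_i)}$.

For a given estimator, let
$$
W(\alpha)=\sup_{m\ge1}\ \sup_{(\theta_{i1},\theta_{i2})_{i\le m}}\mathrm{FDR},
$$
where the expectation includes the totals. We allow zero means for convenience. This does not change $W$, because for fixed $m$ the law of the data is continuous in the means in total variation.

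### 3.1 The worst-case exponent

Let $\phi(x,g)=(x+g^2/x)/2$. Define functions on $[0,\infty)$ by
$$
\sigma_0(g)=g,\qquad \sigma_{K+1}(g)=\phi\big(\sigma_K(g+1),g\big).
$$
Lemma A.3 shows that they increase to a function $\sigma$ satisfying
$$
\sigma(g)=\frac12\left\{\sigma(g+1)+\frac{g^2}{\sigma(g+1)}\right\},\qquad g\le\sigma(g)\le g+1. \tag{2}
$$
Iterating (2) downward from $8\le\sigma(8)\le9$ gives $0.66570<\sigma(0)<0.66573$. Set
$$
\kappa=\frac1{1+\sigma(0)}=0.6003\ldots.
$$

**Theorem 2.** *Consider one-sided or two-sided binomial tests on independent Poisson counts, and any estimator satisfying (1), in particular $\hat\pi_0^G$. Then*
$$
\lim_{\alpha\to0}\frac{\log W(\alpha)}{\log\alpha}=\kappa .
$$
*Moreover, there are absolute constants $C$ and $\alpha_0>0$ such that $W(\alpha)\le\alpha^\kappa\{\log(1/\alpha)\}^C$ for $\alpha\le\alpha_0$.*

So the worst-case inflation factor $W(\alpha)/\alpha$ is $\alpha^{-0.3996\ldots+o(1)}$. In contrast to Theorem 1, a small target FDR $q$ can be guaranteed by lowering the nominal level. The level needed is $q^{1/\kappa+o(1)}$, where $1/\kappa=1.6657\ldots$.

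### 3.2 A least favourable configuration

To make $\hat\pi_0$ small, most hypotheses must be false and must rarely have p-values above $1/2$. Poisson signals of this kind sometimes produce much smaller p-values. If these are rejected, the FDP falls. The construction prevents their rejection by adding a smaller group of weaker signals with larger totals, which raises $Q$. That group needs to be concealed in turn, and so on.

Fix $K\ge1$ and $\rho\ge1$. For $0\le k\le K$, put
$$
s_k=\rho\,\sigma_{K-k}(k),\qquad h_k=s_k-k\rho,\qquad w_k=e^{h_k}.
$$
Group $k$ has relative size $w_k$ and Poisson means
$$
\left(\frac{k^2\rho^2}{2s_{k+1}},\ \frac{s_{k+1}}2\right)\ \text{ for }k<K,\qquad\left(\frac{K\rho}2,\ \frac{K\rho}2\right)\ \text{ for }k=K. \tag{3}
$$
Its two means have sum $s_k$ and geometric mean $k\rho/2$. Only group $K$ consists of true null hypotheses.

We show in Appendix A.2 that, at every threshold $t$, the expected contribution of group $k<K$ to $R(t)$ is at most $e^\rho$ times that of group $k+1$ to $Q(t)$. The configuration is completed by true null hypotheses with large counts and a small fraction of strong signals.

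## 4 An example at nominal level 0.05

The failure also occurs at conventional levels. Use one-sided tests and $\hat\pi_0^G$ on the following independent Poisson pairs:

| Number of pairs | Means | Null hypothesis |
|---|---|---|
| $\lfloor 5r/2\rfloor$ | $(0,2)$ | false |
| $r$ | $(r,r)$ | true |
| $\lfloor\varepsilon r\rfloor$ | $(0,r)$ | false |

As $r\to\infty$, some total equals $1$ with probability tending to one, so the only guiding value is $1/2$. At $\alpha=0.05$, the law of large numbers gives
$$
\hat a\to\frac{0.05\,(3.5+\varepsilon)}{1+2.5e^{-2}}
$$
in probability. This limit lies in $(0.1305,0.133)$ for small $\varepsilon$.

A p-value in the first row equals $2^{-N}$ with $N\sim\mathsf{Poisson}(2)$. Its distribution function at $t$ is at most
$$
t\max_n2^n\,\mathbb P(N\ge n)=8(1-5e^{-2})\,t<2.587\,t .
$$
Only $n\le3$ need be checked, because $\mathbb P(N\ge n+1)\le\frac2{n+1}\mathbb P(N\ge n)$. Hence the constant $a^*$ in Lemma A.2 exceeds $1/(1+2.5\times2.587)>0.133$. That lemma shows that the FDR exceeds $0.13$ for small $\varepsilon$ and large $r$.

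## 5 Discussion

The adaptive BHH procedure admits no bound of the form $\mathrm{FDR}\le C\alpha$ under independence, either conditionally on the totals or in the Poisson model. Estimation error is not the cause, since Theorem 1 also holds for the true $\pi_0$. The relevant quantity is $Q_0(t)/Q(t)$ at the rejection threshold. It can be close to $1$ when $\pi_0$ is small and the true null hypotheses have the larger counts. In the simulations of Chen et al. (2018), the false null hypotheses tend to have the larger totals, which is the opposite situation.

Theorem 2 identifies the exponent of $W(\alpha)$, but not its subpolynomial factor or its value at a fixed $\alpha$. We have not determined the corresponding exponent for Fisher's exact tests.

# Appendices

Appendix A contains the proofs, and Appendix B compares the formulations of the BHH procedure.

## A Proofs

### A.1 Proof of Theorem 1

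The first lemma is a standard maximal inequality, of the kind studied by van Zuijlen (1978). We include its short proof.

**Lemma A.1.** *Under A0) and A1), for $y>1$ and integers $k\ge1$,*
$$
\mathbb P\big(\exists t:\ V(t)\ge k,\ V(t)\ge yQ_0(t)\big)\le\sum_{j\ge k}\left(e^{1-1/y}/y\right)^j .
$$
*For $k=1$, the probability is at most $6/y$ for every $y>0$.*

*Proof.* Let $t_j$ be the largest point of $\{0\}\cup\bigcup_iS_i$ with $Q_0(t_j)\le j/y$. If the event occurs at a point with $V(t)=j$, then $V(t_j)\ge j$. Chernoff's bound gives $\mathbb P(V(t_j)\ge j)\le(e^{1-1/y}/y)^j$. The last claim is trivial for $y\le6$. For $y>6$ it follows from $\sum_{j\ge1}(e/y)^j\le6/y$. ∎

All our examples have a common form. A *background* is a finite list of laws for $(X,Y)$, with weights $w_k>0$, such that $N$ is constant or Poisson under each law. Put
$$
G_k(t)=\mathbb P_k(P\le t),\qquad \bar F_k(t)=\mathbb E_kF^{(N)}(t),\qquad G=\sum_kw_kG_k,\qquad\bar F=\sum_kw_k\bar F_k,
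$$
$$
a^*=\inf_{0<t\le1}\frac{\bar F(t)+t}{G(t)+t}.
$$
Taking $t=1$ shows that $a^*\le1$. For an integer $r$ and $\varepsilon\in(0,1)$, form the following independent pairs:

- $\lfloor w_kr\rfloor$ pairs from the $k$th background law;
- $r$ null pairs with Poisson means $(r,r)$;
- $\lfloor\varepsilon r\rfloor$ non-null pairs with Poisson means $(0,r)$.

For fixed totals, the last two kinds instead have total $r$, with $X=0$ for the last kind. Adding near-certain discoveries to move the rejection threshold is a familiar device; see Finner and Roters (2001).

**Lemma A.2.** *Let $0<a_1\le a_2<a^*$. Suppose that the BHH procedure is run at a possibly random level $\hat a$, and that $\mathbb P(a_1\le\hat a\le a_2)\to1$ as $r\to\infty$ for each sufficiently small $\varepsilon$. Then, for every $a<a_1$ and each sufficiently small $\varepsilon$,*
$$
\mathbb P\big(\mathrm{FDP}>a,\ \eta\ge\varepsilon r\big)\to1 .
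$$

*Proof.* Both $G_k(t)$ and $\bar F_k(t)$ are at most $\mathbb P_k(2^{-N}\le t)\le t^2\,\mathbb E_k4^N$. So $G(t)$ and $\bar F(t)$ are $O(t^2)$.

We have $\sup_t|F^{(n)}(t)-t|\to0$ as $n\to\infty$. Also, the empirical law of the totals in each background group converges in total variation. Together with the Dvoretzky-Kiefer-Wolfowitz inequality, these facts give
$$
\frac{R(t)}r=G(t)+t+\varepsilon+o_P(1),\qquad\frac{Q(t)}r=\bar F(t)+(1+\varepsilon)t+o_P(1),\qquad\frac{V(t)}r\ge t-o_P(1),
$$
uniformly for $t$ bounded away from $0$.

Choose $a'$ with $\max(a,0)<a'<a_1$. Put $\delta=1-a_2/a^*$, $t_1=a'\varepsilon/(1-a')$ and $t_2=\varepsilon/\delta$. For small $\varepsilon$ we have $t_1<t_2<1$. The statements about the data below hold with probability tending to one.

For $t\ge t_2$, the definition of $a^*$ gives
$$
\bar F(t)+t-a_2\{G(t)+t+\varepsilon\}\ge\delta t-a_2\varepsilon\ge(1-a_2)\varepsilon>0 .
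$$
So $Q(t)>\hat aR(t)$ on $[t_2,1]$. Also $R(t_2)<m$.

At $t_1$, the limit of $Q/r$ is $t_1+O(\varepsilon^2)$, while $a_1(t_1+\varepsilon)=(a_1/a')t_1$. Hence $Q(t_1)<\hat aR(t_1)$ for small $\varepsilon$, and B2) gives $\eta\ge R(t_1)\ge\varepsilon r$.

By B1), $P_{(\eta)}<t_2$. Applying B2) with $k=R(P_{(\eta)})$ shows that all p-values tied with $P_{(\eta)}$ are rejected. The rejected set is therefore $\{i:P_i\le T\}$, where $T=\max(P_{(\eta)},t_1)\in[t_1,t_2]$. Consequently,
$$
\mathrm{FDP}=\frac{V(T)}{R(T)}\ge\frac{t_1}{t_1+\varepsilon+G(t_2)}-o_P(1)=a'-O(\varepsilon)-o_P(1).\qquad∎
$$

**Proof of part 1.** Take the single background law $(X,Y)=(0,\nu)$, with weight $w=1/\pi-1$. Its p-value is $1/2$, and its support is $\{1/2,1\}$. Thus $G=\bar F=0$ below $1/2$, while $G=w$ and $\bar F=w/2$ on $[1/2,1)$. It follows that
$$
a^*=\frac{w+1}{2w+1}=\frac1{2-\pi}.
$$

The only guiding value is $1/2$. Each null pair contributes to $m\beta(1/2)$ a term in $[0,2]$ with mean $1$, and the non-null pairs contribute nothing. So both $\hat\pi_0^G$ and $\pi_0$ converge to $1/(1+w+\varepsilon)$. With either of them plugged in, $\hat a\to\alpha/\pi+\alpha\varepsilon$.

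The assumption on $\pi$ is equivalent to $\alpha/\pi<a^*$. Apply Lemma A.2 with $a_1$ slightly below and $a_2$ slightly above $\alpha/\pi$. Letting $\pi\downarrow2\alpha/(1+\alpha)$ and $\zeta\downarrow0$ gives the last assertion. ∎

**Proof of part 2.** Work on the event in the statement, and let $T=P_{(\eta)}$.

*Case 1: $\hat a\le1/2+\alpha$.* By B1),
$$
V(T)>(\tfrac12+\alpha+\zeta)\eta\ge(1+\zeta)\hat a\eta\ge(1+\zeta)Q_0(T).
$$
Also $V(T)\ge k/2$. Since $e^{1-1/y}/y<1$ for $y>1$, Lemma A.1 bounds the probability of this case by $Ce^{-ck}$.

*Case 2: $\hat a>1/2+\alpha$.* Then $\hat\pi_0<2\alpha/(1+2\alpha)$. By (1), the integer $j=R(1/2)-1$ satisfies $m(1-\hat\pi_0)\le j<m$. Moreover,
$$
Q(P_{(j)})\le m/2<m(\hat a-\alpha)=\hat a\,m(1-\hat\pi_0)\le\hat aj .
$$
So $\eta\ge j$ by B2), and $U(1/2)/\eta\le\hat\pi_0/(1-\hat\pi_0)<2\alpha$.

Since $\alpha\le1/6$, we also have $m_0>(1/2+\alpha+\zeta)\eta\ge(4\alpha+\zeta)\eta$. Hence $m_0\ge k/2$ and $U(1/2)<m_0/(2+3\zeta)$. The null p-values exceed $1/2$ independently, each with probability at least $1/2$. Hoeffding's inequality bounds the probability of this case by $e^{-ck}$. ∎

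### A.2 Proof of the lower bound in Theorem 2

**Lemma A.3.** *The functions $\sigma_K$ increase to a function $\sigma$ satisfying (2). It is continuously differentiable, $0<\sigma'\le1$, and $\sigma'\ge1/3$ on $[1,\infty)$. For all $g_0\ge1$ and $g\ge0$,*
$$
\log\sigma(g)\le\log\sigma(g_0)+(g-g_0)\frac{\sigma'(g_0)}{\sigma(g_0)}. \tag{A.1}
$$

*Proof.* The function $\phi(x,g)$ is at least $g$, and it is nondecreasing in $x\ge g$. Also $\phi(g+2,g)=g+2/(g+2)\le g+1$. By induction, $g\le\sigma_K(g)\le\sigma_{K+1}(g)\le g+1$. This proves convergence and (2).

We next show by induction that $0\le\sigma_K'\le1$, that $0\le\sigma_K''\le2$, and that $\sigma_K''$ is nonincreasing. This is clear for $K=0$. For the inductive step, put $x=\sigma_K(g+1)\ge1$, $p=\sigma_K'(g+1)$ and $u=g/x\in[0,1)$. Differentiation in $g$ gives
$$
u'=\frac{1-up}x\ge0,\qquad\sigma_{K+1}'=\frac{p(1-u^2)}2+u,\qquad\sigma_{K+1}''=\frac{p'(1-u^2)}2+\frac{(1-up)^2}x .
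$$
Since $x$, $p$ and $u$ are nondecreasing and $p'$ is nonincreasing, the three properties follow.

By the Arzelà-Ascoli theorem, $\sigma$ is continuously differentiable and $\sigma_K'\to\sigma'$ locally uniformly. So $\sigma$ is convex, $\sigma'$ is concave, and $\sigma'\le1$. Passing to the limit in the formulas above gives
$$
\sigma(0)=\sigma(1)/2,\qquad\sigma'(0)=\sigma'(1)/2,\qquad\sigma'(1)\ge1/\sigma(2)\ge1/3 .
$$
With convexity, these prove the lower bounds on $\sigma'$.

For every $\lambda\ge0$, the function $\psi_\lambda=\sigma'-\lambda\sigma$ is concave. For $\lambda_0=\sigma'(0)/\sigma(0)$ it vanishes at both $0$ and $1$, so it is nonpositive on $[1,\infty)$. Hence $\lambda=\sigma'(g_0)/\sigma(g_0)$ is at most $\lambda_0$, and $\psi_\lambda(0)\ge0=\psi_\lambda(g_0)$. By concavity, $\psi_\lambda$ is nonnegative on $[0,g_0]$ and nonpositive on $[g_0,\infty)$. So $\sigma(g)e^{-\lambda g}$ is largest at $g_0$, which is (A.1). ∎

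**Proof of the lower bound.** Fix $K\ge1$ and define $\rho$ by
$$
\alpha=\frac{e^{-\rho\{1+\sigma(0)\}}}{12(K+3)} .
$$
Take $\alpha$ small enough that $\rho\ge1$. Use the background (3), with weights $w_k=e^{h_k}$. Below, $C_K$ denotes constants depending only on $K$.

*Step 1: each group conceals the preceding one.* Let $k<K$, and let $\theta_1<\theta_2=s_{k+1}/2$ be the means of group $k$. For an outcome $(x,y)$ with $n=x+y$,
$$
w_k\,\mathbb P_k(X=x,Y=y)=e^{-k\rho}\frac{\theta_1^x\theta_2^y}{x!\,y!}\le e^{-k\rho}\frac{\theta_2^n}{x!\,y!}=e^\rho\,w_{k+1}\,\mathbb P_{k+1}(N=n)\binom nx2^{-n}.
$$
Summing over the outcomes with p-value at most $t$ gives $w_kG_k(t)\le e^\rho w_{k+1}\bar F_{k+1}(t)$. Since $G_K=\bar F_K$, we obtain $G\le(e^\rho+1)\bar F$. Therefore $a^*\ge e^{-\rho}/2$.

*Step 2: an upper bound on the level.* Since $\sigma'\le1$, we have $0\le h_k\le\rho\{\sigma(k)-k\}\le\rho\sigma(0)$. Hence $m\le r(K+3)e^{\rho\sigma(0)}$. Because of the $r$ added null pairs, (1) gives $m\hat\pi_0\ge r/3$ with probability tending to one. In that case
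$$
\hat a\le3\alpha m/r\le e^{-\rho}/4=:a_2<a^* .
$$

*Step 3: a lower bound on the level.* We claim that
$$
\mathbb P_k(P>1/4)\le e^{-h_k+C_K\sqrt\rho},\qquad0\le k\le K. \tag{A.2}
$$
For $k=0$ we have $X=0$, so the event forces $N\le2$. This has probability at most $(1+s_0)^2e^{-s_0}$, and $h_0=s_0\le\rho$.

For $k\ge1$, Hoeffding's inequality gives $P\le2\exp\{-(Y-X)^2/(2N)\}$ when $Y>X$. So $P>1/4$ implies $Y-X\le3\sqrt N$. Thus either $N>es_k$ or $Y-X\le5\sqrt{s_k}$. By Chernoff's bound, the first event has probability at most $e^{-s_k}\le e^{-h_k}$. For the second, let $\lambda=\frac12\log(\theta_2/\theta_1)\ge0$, where $\theta_1,\theta_2$ are the means of group $k$. This number does not depend on $\rho$, and $\mathbb E_ke^{\lambda(X-Y)}=e^{-h_k}$. So the second event has probability at most $e^{-h_k+5\lambda\sqrt{s_k}}$. This proves (A.2).

By (1), (A.2) and the law of large numbers, $m\hat\pi_0\le re^{C_K\sqrt\rho}$ with probability tending to one. Also $m\ge rw_0=re^{\rho\sigma_K(0)}$. Hence, with probability tending to one,
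$$
\hat a\ge a_1:=\alpha\,e^{\rho\sigma_K(0)-C_K\sqrt\rho}.
$$

Lemma A.2 now gives $W(\alpha)\ge a_1$. Since $\rho=\kappa\log(1/\alpha)+O_K(1)$,
$$
\limsup_{\alpha\to0}\frac{\log W(\alpha)}{\log\alpha}\le1-\kappa\sigma_K(0).
$$
As $K\to\infty$, the right side tends to $1-\kappa\sigma(0)=\kappa$. ∎

### A.3 Proof of the upper bound in Theorem 2

We show that a very small $\hat\pi_0$ forces the rejection threshold up to a point that many tests can attain. We first need estimates for a single test. For a pair with means $\theta_1\le\theta_2$, write
$$
s=\theta_1+\theta_2,\qquad h=\big(\sqrt{\theta_2}-\sqrt{\theta_1}\big)^2=s-2\sqrt{\theta_1\theta_2}.
$$

**Lemma A.4.**

1. *If $k\ge n\ge1$ and $\nu2^{-n}\le t\le1$, then $F^{(k)}(t)\ge t/(8n)$.*
2. *$\mathbb P(P>1/2)\ge e^{-2h}/4$ and $\mathbb P(P>1/2)\ge e^{-h}/\{4(s+1)\}$.*
3. *If $n\ge8$, $s\ge2n$ and $h\ge1$, then $\mathbb P(N\ge n)\ge1/2$ and*
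$$
\mathbb P(P\le\nu2^{-n})\ge2^{-n}e^{\sqrt n/2}/(32n).
$$

*Proof.* 1. We may assume $t<1$. Let $x\ge0$ be the largest integer with $\nu B_k(x)\le t$. Then $F^{(k)}(t)=\nu B_k(x)$ and
$$
\frac t{F^{(k)}(t)}<\frac{B_k(x+1)}{B_k(x)}\le1+\frac{k-x}{x+1}=\frac{k+1}{x+1}.
$$
If $x+1\ge k/4$, this is at most $8$. Otherwise $2^{-n}<B_k(x+1)\le e^{-k/8}$ by Hoeffding's inequality, so $k+1\le8n$.

2. If $\theta_1=0$, both bounds follow from $\mathbb P(N=0)=e^{-h}$. Otherwise let $\mathbb P_0$ be the null law with both means equal to $\sqrt{\theta_1\theta_2}$. We have $\mathbb P_0(P>1/2)\ge1/2$ and $\mathbb E\{(d\mathbb P_0/d\mathbb P)^2\}=e^{2h}$. The first bound follows from the Cauchy-Schwarz inequality. For the second, the Cauchy-Schwarz and Markov inequalities give
$$
\mathbb P(P>1/2)\ge\mathbb P(X=Y)=e^{-h}\,\mathbb P_0(X=Y)\ge e^{-h}\frac{\mathbb P_0(X\le s)^2}{s+1}\ge\frac{e^{-h}}{4(s+1)} .
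$$

3. By Chebyshev's inequality, $\mathbb P(N\ge s/2)\ge1/2$. Condition on $N=k\ge s/2$. Then $X\sim\mathsf{Bin}(k,p)$, where
$$
1-2p=(\theta_2-\theta_1)/s\ge s^{-1/2}\ge\delta:=(2k)^{-1/2}.
$$
The event $\{B_k(X)\le2^{-n}\}$ implies $P\le\nu2^{-n}$. Its probability is nonincreasing in $p$, so we may take $p=(1-\delta)/2$. By part 1 with $\nu=1$, its probability under $\mathsf{Bin}(k,1/2)$ is at least $2^{-n}/(8n)$.

Let $x$ belong to this event, so that $x<k/2$. The integer $x$ is a median of $\mathsf{Bin}(k,x/k)$ (Kaas and Buhrman, 1980). The Cauchy-Schwarz inequality therefore gives
$$
1/4\le B_k(x)\{1+(1-2x/k)^2\}^k\le2^{-n}e^{(k-2x)^2/k}.
$$
Hence $(k-2x)^2\ge k(n-2)\log2\ge kn/2$. The likelihood ratio of $\mathsf{Bin}(k,p)$ to $\mathsf{Bin}(k,1/2)$ at $x$ is
$$
(1-\delta)^x(1+\delta)^{k-x}\ge(1-\delta^2)^{k/2}e^{\delta(k-2x)}\ge\tfrac12e^{\sqrt n/2}.
$$
Multiplying the three lower bounds proves the claim. ∎

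Let $J_s(x)=x\log(x/s)-x+s$. For $N\sim\mathsf{Poisson}(s)$ we have
$$
\mathbb P(N\ge x)\le e^{-J_s(x)}\ \ (0<s\le x),\qquad\mathbb P(N=\lceil x\rceil)\ge\frac{e^{-J_s(x)}}{4e\sqrt{\lceil x\rceil}}\ \ (1\le s\le x\le3s). \tag{A.3}
$$
The first inequality is Chernoff's bound. The second follows from $n!\le e\sqrt n(n/e)^n$ and $J_s(\lceil x\rceil)-J_s(x)\le\log4$.

For a constant $D\ge2$ to be chosen, set
$$
L=\log(1/\alpha),\qquad\rho=\kappa L,\qquad\pi_*=e^{-\rho\sigma(0)}L^{-D},\qquad a_0=\frac\alpha{\pi_*}=e^{-\rho}L^D,\qquad M=m\pi_* .
$$
Write $Z(n)=\sum_i\mathbb P(N_i\ge n)$ and $\bar R(t)=\mathbb ER(t)$. The next lemma is the main step.

**Lemma A.5.** *There is an absolute constant $D$ such that the following holds whenever $L$ exceeds an absolute constant. If $\mathbb EU(1/2)\le8LM$, then there is an integer $n$ with $2\le n\le L^4$ such that, for $t=\nu2^{-n}$,*
$$
Z(n)\ge8LM\qquad\text{and}\qquad\bar R(t)\ge16L\,tZ(n)/a_0 .
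$$

*Proof.* We write $x\lesssim y$ if $x\le L^Cy$ for large $L$, where $C$ is an absolute constant that does not depend on $D$. By the symmetry of the two-sided test, we may assume $\theta_{i1}\le\theta_{i2}$. Let $s_i,h_i$ be the values of $s,h$ for pair $i$, and put $M_1=8LM$.

Let $n^*$ be the largest integer $n\le L^4$ with $Z(n)\ge M_1$. It exists because $Z(0)=m\ge M_1$. Suppose that the conclusion fails. Then
$$
2^n\bar R(\nu2^{-n})\le32L\,Z(n)/a_0,\qquad2\le n\le n^*. \tag{A.4}
$$

*Step 1: few pairs have large means.* By Lemma A.4(2), at most $4e^2M_1\le30M_1$ indices have $h_i\le1$. Let $\ell=\lceil L^3\rceil$ and $\mathcal L=\{i:s_i>2\ell\}$.

Suppose that at least $2M_1$ indices in $\mathcal L$ have $h_i>1$. Lemma A.4(3) then gives $Z(\ell)\ge M_1$, so $\ell\le n^*$. It also gives
$$
2^\ell\bar R(\nu2^{-\ell})\ge M_1e^{\sqrt\ell/2}/(16\ell).
$$
By (A.4), the left side is at most $32Lm/a_0=4M_1e^L$. This is impossible for large $L$. Hence $|\mathcal L|\le32M_1$.

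*Step 2: $Z(n^*)\lesssim M$.* If $n^*=\lfloor L^4\rfloor$, then for $i\notin\mathcal L$ and large $L$,
$$
\mathbb P(N_i\ge n^*)\le(2e\ell/n^*)^{n^*}\le\pi_* .
$$
So $Z(n^*)\le32M_1+M$.

Otherwise $Z(n^*+1)<M_1$. When $s_i\ge1$, we have $\mathbb P(N_i=n)\le(n+1)\mathbb P(N_i=n+1)$. When $s_i<1$, we have $h_i\le1$. Hence $Z(n^*)\le(n^*+2)M_1+30M_1$.

*Step 3: a weighted count.* Define $H$ on $[0,\infty)$ by
$$
H(\rho\sigma(g))=\rho\{\sigma(g)-g\}\quad(g\ge0),\qquad H(s)=\rho\sigma(0)\quad(s\le\rho\sigma(0)).
$$
By Lemma A.3, $H$ is well defined, nonnegative and nonincreasing. Therefore
$$
\Lambda:=\sum_{i=1}^me^{-H(s_i)}\ge me^{-\rho\sigma(0)}=L^DM. \tag{A.5}
$$
We will prove that
$$
\Lambda\lesssim M+L^{-D}\Lambda. \tag{A.6}
$$
Together with (A.5), this gives $\Lambda\lesssim L^{-D}\Lambda$, which is a contradiction once $D$ is large enough.

By Step 1, the indices in $\mathcal L$ contribute at most $32M_1$ to $\Lambda$. If $i\notin\mathcal L$ and $h_i\le H(s_i)$, then Lemma A.4(2) gives
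$$
e^{-H(s_i)}\le e^{-h_i}\lesssim\mathbb P(P_i>1/2).
$$
These indices therefore contribute $\lesssim M$.

Now let $i\notin\mathcal L$ satisfy $h_i>H(s_i)$, and write $s=s_i$. Since $h_i\le s$, we have $s>\rho\sigma(0)$, so $s=\rho\sigma(g)$ for some $g>0$. Put $z=\rho\sigma(g+1)$. By (2),
$$
z=s+\sqrt{s^2-\rho^2g^2},\qquad z-s=\rho+H(z)-H(s). \tag{A.7}
$$
In particular, $2\le s\le z\le2s\le4\ell$ for large $L$. The inequality $h_i>H(s)$ says that $2\sqrt{\theta_{i1}\theta_{i2}}<\rho g$. Hence
$$
2\theta_{i2}=s+\sqrt{s^2-4\theta_{i1}\theta_{i2}}\ge z. \tag{A.8}
$$

*Case 1: $z>n^*$.* Put $u=\rho g/z\in[0,1]$, so that $s=z(1+u^2)/2$. Then
$$
H(s)-J_s(z)=z\left\{1-u-\log\frac2{1+u^2}\right\}\ge0,
$$
because the expression in braces is nonincreasing in $u$ and vanishes at $u=1$. By (A.3),
$$
e^{-H(s)}\le e^{-J_s(z)}\lesssim\mathbb P(N_i\ge n^*).
$$
These indices contribute $\lesssim Z(n^*)\lesssim M$.

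*Case 2: $z\le n^*$.* Put $x=z/\sigma'(g+1)\in[z,3z]$ and $A=H(z)-J_z(x)$. Apply (A.1) with $g_0=g+1$. For $s'=\rho\sigma(g')$ it gives
$$
x\log s'-\rho g'\le x\log z-\rho(g+1).
$$
This is equivalent to
$$
H(s')-J_{s'}(x)\le A. \tag{A.9}
$$
Inequality (A.9) also holds for $0<s'<\rho\sigma(0)$, since there $H$ is constant and $J_{s'}(x)$ is decreasing in $s'$. Taking $s'=x$ shows that $A\ge H(x)\ge0$.

For every index $j$, we now have $\mathbb P(N_j\ge x)\le e^{A-H(s_j)}$. For $0<s_j\le x$, this follows from (A.3) and (A.9). For $s_j>x$, it follows from $H(s_j)\le H(x)\le A$. For $s_j=0$, it is trivial. Summing over $j$ gives $Z(\lceil x\rceil)\le e^A\Lambda$.

Let $n_i=\min(\lceil x\rceil,n^*)$, so that $2\le z\le n_i\le n^*$. Since $Z(n^*)\lesssim M\le e^A\Lambda$, we have in both cases
$$
Z(n_i)\lesssim e^A\Lambda. \tag{A.10}
$$

The outcome $(X_i,Y_i)=(0,n_i)$ has p-value $\nu2^{-n_i}$. Also, $z^n/n!$ is nonincreasing for $n\ge z$. Using (A.8), (A.3) and (A.7) in turn, we obtain
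$$
2^{n_i}\,\mathbb P(P_i\le\nu2^{-n_i})\ge e^{-s}\frac{(2\theta_{i2})^{n_i}}{n_i!}\ge e^{-s}\frac{z^{\lceil x\rceil}}{\lceil x\rceil!}\gtrsim e^{z-s-J_z(x)}=e^{\rho+A-H(s)} .
$$
Combining this with (A.10) gives
$$
e^{-H(s_i)}\lesssim\Lambda e^{-\rho}\,\frac{2^{n_i}\,\mathbb P(P_i\le\nu2^{-n_i})}{Z(n_i)} .
$$
Group the indices of Case 2 by the value of $n_i$. By (A.4), their total contribution is
$$
\lesssim\Lambda e^{-\rho}\sum_{n=2}^{n^*}\frac{2^n\bar R(\nu2^{-n})}{Z(n)}\le32L^5\Lambda e^{-\rho}/a_0\lesssim L^{-D}\Lambda .
$$
This proves (A.6), and hence the lemma. ∎

**Proof of the upper bound.** Fix $D$ as in Lemma A.5, let $L$ be large, and put $a'=32L^4a_0$. We claim that, outside an event of probability at most $4\alpha$,
$$
\eta\ge1\quad\Longrightarrow\quad Q_0(P_{(\eta)})\le a'\eta. \tag{A.11}
$$
We use two Chernoff bounds. A sum of independent Bernoulli variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. It is at least $2\mu$ with probability at most $e^{-\mu/3}$.

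Let $\mathcal E=\{\hat\pi_0<\pi_*\}$. Outside $\mathcal E$ we have $\hat a\le a_0$, and (A.11) follows from B1). So we may assume $\mathbb P(\mathcal E)>\alpha$. On $\mathcal E$, condition (1) gives
$$
1+U(1/2)\le m\hat\pi_0<M .
$$
Hence $M>1$. Moreover $\mathbb EU(1/2)\le8LM$, since otherwise $\mathbb P(\mathcal E)\le e^{-LM}\le\alpha$. Take $n$ and $t$ from Lemma A.5, and let $\hat Z=\#\{i:N_i\ge n\}$. With probability at least $1-4\alpha$, the following all hold:

- $Z(n)/2\le\hat Z\le2Z(n)$;
- $R(t)\ge\bar R(t)/2$, provided that $\bar R(t)\ge8L$;
- $1+U(1/2)\ge m_0/(16L)$.

The last statement is trivial if $m_0\le16L$. Otherwise it follows from the Chernoff bound, since $\mathbb EU(1/2)\ge m_0/2$.

Suppose that these statements hold, that $\mathcal E$ occurs, and that $\eta\ge1$. A test with $N_i<n$ has $F_i(t)=0$. Thus
$$
Q(t)\le t\hat Z\le2tZ(n)\le a_0\bar R(t)/(8L).
$$
If $\bar R(t)<8L$, this gives $Q(t)\le a_0\le\hat a\eta$. If $\bar R(t)\ge8L$, put $k=R(t)-1$. Then $\bar R(t)/4\le k<m$ and $Q(P_{(k)})\le Q(t)\le\hat ak$. So B2) gives $\eta\ge k$, and again $Q(t)\le\hat a\eta$.

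With B1), it follows that $T=\max(P_{(\eta)},t)$ satisfies $Q(T)\le\hat a\eta$. On the other hand, Lemma A.4(1) gives
$$
Q(T)\ge\frac{\hat ZT}{8n}\ge\frac{LMT}{2n}.
$$
Since $m_0\le16Lm\hat\pi_0$, we conclude that
$$
Q_0(P_{(\eta)})\le m_0T\le16Lm\hat\pi_0\cdot\frac{2n}{LM}\cdot\frac{\alpha\eta}{\hat\pi_0}=32n\,a_0\eta\le a'\eta .
$$
This proves (A.11).

We finish by integrating a tail bound, as in the FDR-linking argument of Su (2018). If (A.11) holds and $\mathrm{FDP}>u>0$, then $V(P_{(\eta)})\ge1$ and $V(P_{(\eta)})\ge(u/a')Q_0(P_{(\eta)})$. By Lemma A.1, applied conditionally on the totals, this has probability at most $6a'/u$. Therefore
$$
\mathrm{FDR}\le4\alpha+\int_0^1\min\{1,6a'/u\}\,du\le\alpha^\kappa L^{D+6}
$$
for large $L$, because $a'=32\alpha^\kappa L^{D+4}$. The bound does not depend on $m$ or on the means. Together with Appendix A.2, it proves Theorem 2. ∎

## B The Benjamini-Hochberg-Heyse procedure

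Chen et al. (2018) distinguish their formulation of the BHH procedure from those of Heller and Gur (2011), Döhler (2016) and Döhler et al. (2018). We check B1) and B2) for each.

Their formulation starts from $p_{[m]}=p_{\langle m\rangle}=P_{(m)}$ and, for $k<m$, sets
$$
p_{[k]}=\min\{p_{[k+1]},\,mP_{(k)}/k\},\qquad p_{\langle k\rangle}=\min\{p_{[k+1]},\,Q(P_{(k)})/k\}.
$$
Then $\eta$ is the largest $k$ with $p_{\langle k\rangle}\le a$, or $0$ if there is none.

Property B2) is immediate. If $\eta=m$, then $Q(P_{(m)})\le mP_{(m)}\le am$. If $1\le\eta<m$, then $Q(t)\le mt$ gives $p_{[\eta+1]}\ge p_{\langle\eta+1\rangle}>a$. So $p_{\langle\eta\rangle}\le a$ forces $Q(P_{(\eta)})\le a\eta$. This proves B1).

Thus $\eta$ is the largest $k$ such that either $k<m$ and $Q(P_{(k)})\le ak$, or $k=m$ and $P_{(m)}\le a$. This is also the formulation of Döhler (2016). Heller and Gur (2011) and Döhler et al. (2018) use the condition $Q(P_{(k)})\le ak$ for every $k\le m$, for which B1) and B2) hold by definition.

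## References

Barber, R. F. and Samworth, R. J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc. B* 57, 289–300.

Biswas, A. (2020). Regarding paper "Multiple testing with discrete data: Proportion of true null hypotheses and two adaptive FDR procedures". Letter to the editor, *Biometrical Journal*.

Chen, X., Doerge, R. W. and Heyse, J. F. (2018). Multiple testing with discrete data: proportion of true null hypotheses and two adaptive FDR procedures. *Biometrical Journal* 60, 761–779. arXiv:1410.4274.

Döhler, S. (2016). A discrete modification of the Benjamini-Yekutieli procedure. arXiv:1612.04838.

Döhler, S., Durand, G. and Roquain, E. (2018). New FDR bounds for discrete and heterogeneous tests. *Electron. J. Statist.* 12, 1867–1900.

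Emery, K., Hasam, S., Noble, W. S. and Keich, U. (2019). Multiple competition-based FDR control for peptide detection. arXiv:1907.01458.

Finner, H. and Roters, M. (2001). On the false discovery rate and expected type I errors. *Biometrical Journal* 43, 985–1005.

Heller, R. and Gur, H. (2011). False discovery rate controlling procedures for discrete tests. arXiv:1112.4627.

Heyse, J. F. (2011). A false discovery rate procedure for categorical data. In *Recent Advances in Biostatistics*, 43–58. World Scientific.

Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 13–18.

Meah, I. and Döhler, S. (2023). Improved null proportion estimators for multiple discrete tests with plug-in FDR control. arXiv:2307.13557.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Statist. Soc. B* 66, 187–205.

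Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

van Zuijlen, M. C. A. (1978). Properties of the empirical distribution function for independent nonidentically distributed random variables. *Ann. Probab.* 6, 250–266.
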